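# SHARP BOUNDS ON THE COUPLING TERM IN THE FIRST AND SECOND DERIVATIVES OF SADDLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three limits are established for Rockafellar's theory of epi/hypo-derivatives, in the case of finite convex-concave functions on $\mathbb R^n\times\mathbb R^m$. First, the rate at which such a function separates at a point into a convex part and a concave part is determined, for monotone rates, by an exact integral test. Second, the restrictions of saddle functions to oblique line segments are characterized. They may have no second derivative at any point. Their second-order difference quotients obey almost everywhere a bound of iterated-logarithm type, which is sharp in order. Third, for every finite singular measure there is a $\mathcal C^1$ saddle function that has continuous Hessians in each argument separately, yet at almost every point for that measure has unbounded second-order quotients and is not twice epi/hypo-differentiable.

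**Keywords:** saddle functions, epi/hypo-derivatives, Alexandroff's theorem, sensitivity analysis, Zygmund class, singular measures

## 1. Introduction

Rockafellar [1] developed a theory of generalized derivatives for saddle functions $K(x,y)$, convex in $x$ and concave in $y$, in parallel with the theory for convex functions. The first derivative is the sum of a function of the $x$-direction and a function of the $y$-direction [1, Theorem 5.1]. The second derivative exists exactly when $\partial K$ is proto-differentiable [1, Theorem 5.5]. For finite $K$ this happens almost everywhere, by Mignot's theorem on monotone operators [3], and $K$ even has a second-order Taylor expansion almost everywhere; see also [4].

The parallel rests on partial conjugation, which replaces $y$ by a dual variable. It therefore says little about where in $(x,y)$-space the derivatives exist, or how fast they are approached. The difficulty lies in the term that couples $x$ with $y$. The mixed second derivatives of a convex function are bounded by the unmixed ones, while those of a saddle function are not. Our purpose is to find how large the coupling can be at a given point, along a given line, and relative to a given measure.

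Several earlier results bear on this. Veselý and Zajíček [5] study the sets where saddle functions fail to be once differentiable. Kurka and Pokorný [6] study the diagonal restrictions of separately convex functions, which may lack even one-sided first derivatives. Sup-norm bounds on the unmixed second derivatives are known not to bound the mixed one; see de Leeuw and Mirkil [7]. To our knowledge, none of the three questions has been answered for saddle functions.

At a given point, [1, Theorem 5.1] and its finite-valued predecessor [2, Theorem 35.6] say that the coupling at distance $t$ is $o(t)$. In §2 we show that, for nondecreasing $\omega$, it can stay above $t\omega(t)$ in absolute value if and only if $\omega(t)/(t\log\log(1/t))$ is integrable at $0$. Separation thus takes place at a universal rate, although the difference quotients themselves can converge arbitrarily slowly.

A convex function is twice differentiable along *every* line, at almost all of its points. In §3 we show that a saddle function can fail to be so at all points of a segment. In particular it need not be locally a difference of convex functions. We characterize the possible restrictions, each of which is the optimal value of a convex program with one cost coefficient and one right-hand side perturbed together. We also find the exact almost-everywhere order of growth of their second-order quotients, though not the best constant. Our example comes from the Zygmund class [8]. The martingale method behind the upper bound is familiar from the laws of the iterated logarithm of Makarov [9] and Anderson and Pitt [10].

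In §4 we show that the coupling alone can destroy twice epi/hypo-differentiability almost everywhere for any given finite singular measure. The closest earlier result is the converse of Rademacher's theorem, due to Alberti and Marchese [11] and De Philippis and Rindler [12]. We use the structure theorem of [12]. What is new is that the mixed term is made unbounded while both partial Hessians remain continuous, which is impossible for a convex function.

All saddle functions in this paper are finite on $\mathbb R^n\times\mathbb R^m$, with $n,m\ge1$.

## 2. The Rate of First-Order Separation.

We use the following facts from [2, §35]. A saddle function $K$ is locally Lipschitz. The multifunction $\partial K=\partial_1K\times\partial_2K$ is nonempty-valued and locally bounded, with closed graph. The function $K$ is differentiable wherever $\partial K$ is a singleton.

Given a point $(x,y)$ and a direction $(\xi,\eta)$, the function $(a,b)\mapsto K(x+a\xi,y+b\eta)$ is a saddle function on $\mathbb R^2$. If the direction is *oblique*, meaning that $\xi\ne0$ and $\eta\ne0$, every saddle function on $\mathbb R^2$ arises in this way. Questions about a line thus reduce to the diagonal of the plane. For $K$ on $\mathbb R^2$, choose any $(v(s),u(s))\in\partial K(s,s)$ and put

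$$\varphi(s)=K(s,s),\qquad g=v+u,\qquad h=v-u. \tag{2.1}$$

**Proposition 2.1.** *The function $h$ is nondecreasing. For $a<b$ one has*

$$\left|\frac{\varphi(b)-\varphi(a)}{b-a}-\frac{g(a)+g(b)}2\right|\le\frac{h(b)-h(a)}2, \tag{2.2}$$

*and for $a<c<b$ one has*

$$\left|g(c)-\frac{(b-c)g(a)+(c-a)g(b)}{b-a}\right|\le2\,[h(b)-h(a)]. \tag{2.3}$$

**Proof.** For all $a,b$ the subgradient inequalities give
$$\varphi(a)+v(a)(b-a)\le K(b,a)\le\varphi(b)+u(b)(a-b),$$
and hence

$$\varphi(b)-\varphi(a)\ge[v(a)+u(b)](b-a). \tag{2.4}$$

For $a<b$, this inequality and the one with $a,b$ interchanged are together equivalent to (2.2). In particular $h(a)\le h(b)$.

Let $e(a,b)=\varphi(b)-\varphi(a)-\frac12(b-a)[g(a)+g(b)]$. Then
$$2[e(a,b)-e(a,c)-e(c,b)]=(b-a)g(c)-(b-c)g(a)-(c-a)g(b).$$
Estimating the three terms on the left by (2.2) yields (2.3). $\square$

The *coupling* of $K$ at $(x,y)$ in the direction $(\xi,\eta)$ is

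$$\Gamma(t)=K(x+t\xi,y+t\eta)-K(x+t\xi,y)-K(x,y+t\eta)+K(x,y).$$

**Theorem 2.2.** *For every saddle function, every point and every direction, one has*

$$\int_0^{1/4}\frac{|\Gamma(t)|}{t^2\log\log(1/t)}\,dt<\infty. \tag{2.5}$$

*Conversely, let $\omega:(0,\frac14]\to(0,\infty)$ be nondecreasing with*

$$\int_0^{1/4}\frac{\omega(t)}{t\log\log(1/t)}\,dt<\infty. \tag{2.6}$$

*Then there is a saddle function on $\mathbb R^2$ whose coupling at $(0,0)$ in the direction $(1,1)$ satisfies $|\Gamma(t)|\ge t\omega(t)$ for all small $t>0$.*

**Proof.** For (2.5) we may work in the plane, at $(0,0)$ in the direction $(1,1)$. Let $\lambda$ be a Lipschitz constant for $K$ near $[0,1]^2$, and let $0<s<t\le1$. Convexity in the first argument gives $K(t,t)-K(0,t)\le tv(t)$, and also
$$K(t,0)-K(0,0)\ge K(t,s)-K(s,s)-3\lambda s\ge tv(s)-4\lambda s.$$
Concavity in the second argument gives the corresponding reversed estimates with $u$. Therefore

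$$u(t)-u(s)-4\lambda s/t\le\Gamma(t)/t\le v(t)-v(s)+4\lambda s/t. \tag{2.7}$$

Fix $r\in(\frac12,1]$, and put $t_j=2^{-j}r$ and $D_j=g(t_j)-g(t_{j+1})$. Applied to $t_{j+2}<t_{j+1}<t_j$, inequality (2.3) implies
$$|D_{j+1}|\le\tfrac12|D_j|+3[h(t_j)-h(t_{j+2})].$$
Thus $\sum_j|D_j|\le2|D_0|+12[h(1)-h(0)]$. Since $h$ is monotone, the numbers
$$a_j=|v(t_j)-v(t_{j+1})|+|u(t_j)-u(t_{j+1})|$$
have a sum bounded independently of $r$.

For $j\ge2$ let $L_j=\lceil2\log_2j\rceil$. Taking $t=t_j$ and $s=t_{j+L_j}$ in (2.7), we get
$$|\Gamma(t_j)|/t_j\le\sum_{j\le i<j+L_j}a_i+4\lambda j^{-2}.$$
A given $i$ occurs here for at most $L_i$ values of $j$. For each of them $i<3j$, so that $L_i\le3L_j$. It follows that
$$\sum_{j\ge2}\frac{|\Gamma(t_j)|}{t_jL_j}\le3\sum_ia_i+4\lambda\sum_{j\ge2}j^{-2}.$$
Because $L_j$ is comparable to $\log\log(1/t_j)$, integration against $dr/r$ gives (2.5).

For the converse let $\omega_0(t)=\omega(t)/\log\log(1/t)$, which is nondecreasing, and let $b_j=\omega_0(2^{-j})$. By (2.6) we have $\sum b_j<\infty$, hence $\sum j(b_j-b_{j+1})<\infty$. Define
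$$E(y)=3\sum_{j\ge2}(b_j-b_{j+1})\frac{y^2}{y+2^{-j}}\quad\text{for }y>0,\qquad E(y)=0\quad\text{for }y\le0.$$
On $(0,\infty)$ this function is smooth, positive and convex, with $0\le E'(y)\le2E(y)/y$. The ratio $\varepsilon(y)=E(y)/y$ is nondecreasing. If $2^{-i-1}<y\le2^{-i}\le\frac14$, the terms with $j\ge i$ show that $\varepsilon(y)\ge b_i\ge\omega_0(y)$. Moreover

$$\int_0^1\frac{\varepsilon(y)}y\,dy=3\sum_j(b_j-b_{j+1})\log(1+2^j)<\infty. \tag{2.8}$$

In particular $E'^2/E\le4\varepsilon(y)/y$ is integrable at $0$. Let $G$ be the concave $\mathcal C^1$ function that vanishes for $y\le0$ and has $G''=-E'^2/E$ for $y>0$. For $e\ge0$ put
$$N(x,e)=\begin{cases}x&\text{if }x\le e,\\ e+e\log(x/e)&\text{if }x>e,\end{cases}$$
where the second expression means $0$ when $e=0$. Our example is

$$K(x,y)=G(y)-N(x,E(y)). \tag{2.9}$$

It is convex in $x$, since $N(\cdot,e)$ is concave. For $x\le0$ it equals $G(y)-x$, which is concave in $y$. For $x>0$ it is continuous in $y$ and vanishes when $y\le0$. When $y>0$, its derivative
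$$K_y=G'-E'\log^+(x/E)$$
is nonpositive and locally Lipschitz, with $K_{yy}\le G''+E'^2/E=0$ almost everywhere. Thus $K$ is a saddle function.

By (2.8),
$$\tfrac12\varepsilon(t)\log(1/t)\le\int_t^{\sqrt t}\frac{\varepsilon(y)}y\,dy\to0.$$
For small $t$ we therefore have $E(t)<t$ and $\log(1/\varepsilon(t))\ge\log\log(1/t)$. Consequently
$$|\Gamma(t)|=N(t,E(t))\ge t\,\varepsilon(t)\log(1/\varepsilon(t))\ge t\omega(t).\qquad\square$$

**Corollary 2.3.** *One always has $\liminf_{t\downarrow0}|\Gamma(t)|\log(1/t)/t=0$. On the other hand, $\int_0^1|\Gamma(t)|t^{-2}dt$ can be infinite.*

**Proof.** Near $0$, condition (2.6) fails for $\omega(t)=1/\log(1/t)$ and holds for $\omega(t)=1/[\log(1/t)\log\log(1/t)]$. $\square$

## 3. Second Derivatives Along a Line.

The derivative of a convex function along a line is monotone. For saddle functions, monotonicity is replaced by the following classical notion.

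**Definition 3.1.** The *second variation* of a function $g$ on an interval $I$ is
$$V_2(g;I)=\sup\sum_j\big|g(a_j)-2g(\tfrac12(a_j+b_j))+g(b_j)\big|,$$
the supremum being taken over finite families of nonoverlapping intervals $[a_j,b_j]\subset I$.

**Theorem 3.2.** *For $\varphi:[0,1]\to\mathbb R$ the following properties are equivalent:*

(a) *$\varphi(s)=K(s,s)$ for some saddle function $K$ on $\mathbb R^2$;*

(b) *for some finite convex function $F$ on $\mathbb R^2$ and some $R>0$,*
$$\varphi(s)=\min\{F(x,w)+sw\mid x=s,\ |w|\le R\};$$

(c) *$\varphi$ is an indefinite integral of a Riemann integrable function $g$ with $V_2(g;[0,1])<\infty$.*

**Proof.** If (b) holds, so does (a), with $K(x,y)=\min_{|w|\le R}\{F(x,w)+yw\}$.

Assume (a), and take $g$ as in (2.1). By (2.3), $V_2(g;[0,1])\le4[h(1)-h(0)]$. Whenever the rectangle $\partial K(s,s)$ is not a singleton, the values of $v-u$ on it fill a nondegenerate interval. These intervals do not overlap, because $h$ is nondecreasing for every selection. Hence there are only countably many such $s$. At all other points $g$ is continuous and $\varphi'=g$. Since $g$ is bounded and $\varphi$ is Lipschitz, (c) follows.

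Assume (c), and put $h(s)=V_2(g;[0,s])$, so that $V_2(g;[a,b])\le h(b)-h(a)$. Let $T_k$ be the trapezoidal approximation to the mean of $g$ over $[a,b]$, with $2^k$ equal subintervals. Then $T_{k+1}-T_k$ is $-2^{-k-2}$ times the sum of the second differences of $g$ over these subintervals. Hence
$$\sum_{k\ge0}|T_{k+1}-T_k|\le\tfrac12[h(b)-h(a)].$$
Since $T_0=\frac12[g(a)+g(b)]$ and $T_k\to[\varphi(b)-\varphi(a)]/(b-a)$, we obtain (2.2). Equivalently, (2.4) holds on $[0,1]$ for the bounded functions $v=\frac12(g+h)$ and $u=\frac12(g-h)$.

Take $R>\sup|u|$ and
$$F(x,w)=\sup_{0\le a\le1}\{\varphi(a)+v(a)(x-a)-aw\}.$$
The choice $a=s$ shows that $F(s,w)+sw\ge\varphi(s)$ for every $w$. By (2.4), equality holds at $w=u(s)$. This proves (b). $\square$

In (b), perturbing only the right-hand side would give a convex optimal value function, and perturbing only the cost would give a concave one. We now show how much is lost when the two move together. Where $\varphi'(s)$ exists, write
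$$q_t(s)=\frac{\varphi(s+t)-\varphi(s)-t\varphi'(s)}{\frac12t^2},\qquad \psi(t)=\sqrt{\log(1/t)\,\log\log\log(1/t)}.$$

**Theorem 3.3.** *Let $\varphi$ be the restriction of any saddle function to any line. Then for almost every $s$,*

$$q_t(s)=O(\psi(t))\quad\text{as }t\downarrow0. \tag{3.1}$$

*On the other hand, there is a saddle function on $\mathbb R^2$ whose diagonal restriction is of class $\mathcal C^1$ on $(0,1)$ and has the following properties. At no $s\in(0,1)$ does $q_t(s)$ have a finite limit as $t\downarrow0$. At almost every $s\in(0,1)$,*

$$\limsup_{t\downarrow0}\frac{q_t(s)}{\psi(t)}=-\liminf_{t\downarrow0}\frac{q_t(s)}{\psi(t)}=\frac1{\sqrt{\log2}}. \tag{3.2}$$

**Proof.** For (3.1) we use the notation (2.1) and consider $s\in(0,1)$. Let $M_j(s)$ and $H_j(s)$ be the slopes of the chords of $g$ and $h$ over the dyadic interval of length $2^{-j}$ containing $s$. Then $M_j$ is a dyadic martingale, and $|M_{j+1}-M_j|\le4H_j$ by (2.3). Since $\cosh a\le e^{a^2/2}$, the sequence
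$$\exp\Big\{\lambda(M_j-M_0)-8\lambda^2\sum_{i<j}H_i^2\Big\}$$
is a positive supermartingale for each real $\lambda$. It starts at $1$, so its supremum exceeds $r^2$ on a set of measure at most $r^{-2}$.

Take $\lambda=\pm(2^{-r}\log r)^{1/2}$ for $r=2,3,\dots$ By the Borel–Cantelli lemma, for almost every $s$ and all large $r$,
$$\max_{j\le2^r}|M_j(s)-M_0|\le\big(2+8\sup_iH_i(s)^2\big)(2^r\log r)^{1/2}.$$
The supremum is finite wherever the monotone function $h$ is differentiable. Thus $M_j(s)=O(\sqrt{j\log\log j})$ almost everywhere.

Fix a point $s$ where this estimate holds and $h$ is differentiable. By (2.3), on $[s-2^{-j},s+2^{-j}]$ the function $g$ is within $O(2^{-j})$ of an affine function. That interval contains the dyadic interval defining $M_j(s)$, so the affine function has slope $M_j(s)+O(1)$. Hence
$$g(s+a)-g(s)=M_j(s)\,a+O(2^{-j})\quad\text{for }|a|\le2^{-j}.$$
By integration, $\varphi'(s)=g(s)$ and $q_t(s)=M_j(s)+O(1)$ for $2^{-j-1}<t\le2^{-j}$. This proves (3.1).

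For the example take

$$\varphi(s)=\sum_{k\ge1}4^{-k}\sin(2^ks). \tag{3.3}$$

Its derivative $g$ is continuous and satisfies
$$|g(c+r)-2g(c)+g(c-r)|\le\sum_k2^{-k}\min\{4,4^kr^2\}\le Cr\quad\text{for }r>0.$$
Thus $V_2(g;[0,1])<\infty$, and Theorem 3.2 furnishes the saddle function.

Use Taylor's formula on the terms of (3.3) with $2^kt\le1$, and estimate the other terms directly. This gives
$$q_t(s)=-\sum_{1\le k\le\log_2(1/t)}\sin(2^ks)+O(1).$$
The law of the iterated logarithm for lacunary series [13] states that, for either sign and almost every $s$,
$$\limsup_{N\to\infty}\ \pm(N\log\log N)^{-1/2}\sum_{k\le N}\sin(2^ks)=1.$$
This yields (3.2).

It remains to exclude a finite limit at any $s$. Choose $\chi\in\mathcal C_c^\infty(0,1)$ with integral $1$, and let $\rho(r)$ be the third derivative of $\chi(r/R)e^{-ir}$. The integral $\int\rho(r)e^{i\lambda r}dr$ has modulus $R$ when $\lambda=1$. Otherwise its modulus is at most $C|\lambda|^3/(R|\lambda-1|^2)$. The sum of $|\lambda|/|\lambda-1|^2$ over the numbers $\lambda=\pm2^k\ne1$, $k\in\mathbb Z$, is finite. Therefore
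$$\Big|4^N\int_0^R\varphi(s+2^{-N}r)\rho(r)\,dr\Big|\ge\frac R2-\frac{C'}R\quad\text{for all }s\text{ and all }N\ge1.$$
Fix $R$ so that the right side is positive. If $q_t(s)$ had a finite limit, the left side would tend to $0$, because $\rho$ annihilates polynomials of degree at most two. $\square$

**Corollary 3.4.** *There is a saddle function on $\mathbb R^2$ which is not a difference of convex functions near any point $(s,s)$ with $0<s<1$.*

**Proof.** The restriction of such a difference to a segment is twice differentiable almost everywhere. $\square$

**Corollary 3.5.** *Let $L$ be a linear subspace of $\mathbb R^n\times\mathbb R^m$. In order that the restriction to $L$ of every saddle function have a second-order Taylor expansion almost everywhere on $L$, it is necessary and sufficient that $L$ be a product $L_1\times L_2$.*

**Proof.** The restriction to a product is again a saddle function, so Mignot's theorem applies. If $L$ is not a product, neither is $L^\perp$. There are then vectors $a,b$ such that $a\cdot x=b\cdot y$ on $L$, while $a\cdot x$ is not identically zero on $L$. With $K$ from Theorem 3.3, the restriction of $K(a\cdot x,b\cdot y)$ to $L$ has no expansion where $0<a\cdot x<1$. $\square$

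## 4. Epi/hypo-Derivatives and Singular Measures.

We pass from lines to arbitrary singular measures. Write $d=n+m$, $z=(x,y)$ and $\zeta=(\xi,\eta)$. For a saddle function $K$ of class $\mathcal C^1$, the second-order quotients of [1] at $z$ are
$$k_t(\zeta)=[K(z+t\zeta)-K(z)-t\nabla K(z)\cdot\zeta]/\tfrac12t^2.$$
By [1, Theorem 5.5], $K$ is twice epi/hypo-differentiable at $z$ if and only if the graphs of $\nabla k_t$ converge as $t\downarrow0$.

**Theorem 4.1.** *Let $\mu$ be a finite Borel measure on $\mathbb R^n\times\mathbb R^m$ that is singular with respect to Lebesgue measure. There is a saddle function $K$ of class $\mathcal C^1$ with the following properties.*

(a) *The partial Hessians $\nabla^2_{xx}K$ and $\nabla^2_{yy}K$ exist everywhere and are continuous. They are within $\frac12$ of $I$ and $-I$, respectively.*

(b) *For $\mu$-almost every $z$ there are a quadratic form $Q$ and nonzero vectors $p\in\mathbb R^n$, $q\in\mathbb R^m$, such that for every real $c$ the function*
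$$Q(\xi,\eta)+c\,(p\cdot\xi)(q\cdot\eta)$$
*is the locally uniform limit of $k_t$ along some sequence $t\downarrow0$.*

*At each such $z$, the function $K$ is not twice epi/hypo-differentiable. If $n=m=1$, then $k_t(\xi,\eta)$ has upper limit $\infty$ and lower limit $-\infty$ there in every oblique direction.*

A convex function cannot behave in this way. Its quotients satisfy $0\le k_t(\xi,\eta)\le\frac12k_t(2\xi,0)+\frac12k_t(0,2\eta)$, so they stay bounded wherever both partial Hessians exist.

Three propositions precede the proof. We may assume that $\mu$ has total mass $1$. For a symmetric matrix $A$, let $|A|$ be its Frobenius norm, and let $PA$ be obtained by setting the two off-diagonal blocks to zero. The Frobenius inner product is written $A:A'$. Put $\|W\|=\sup(|W|+|\nabla W|)$.

We need the following theorem of De Philippis and Rindler [12, Theorem 1.1]. Let $\mathcal A=\sum_{|\alpha|\le k}A_\alpha\partial^\alpha$ have constant matrix coefficients, and let $\Sigma$ be a vector-valued Radon measure with $\mathcal A\Sigma=0$. Then at almost every point for the singular part of $|\Sigma|$, the density $d\Sigma/d|\Sigma|$ lies in the kernel of $\sum_{|\alpha|=k}\nu^\alpha A_\alpha$ for some unit vector $\nu$. The device of applying this to several measures at once is also taken from [12].

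**Proposition 4.2.** *There is a Borel field $\nu$ of unit vectors with the following property. For every Borel function $\theta$ with $|\theta|\le1$, there are $W_j\in\mathcal C_c^\infty(\mathbb R^d)$ such that*
$$|\nabla^2W_j|\le1,\qquad\|W_j\|\to0,\qquad\nabla^2W_j\to\theta\,\nu\nu^T\ \text{ in }L^1(\mu).$$

**Proof.** Let $\mathcal M$ consist of the finite measures $\sigma$, with symmetric matrix values, such that
$$\operatorname{div}\operatorname{div}\sigma=\alpha-\operatorname{div}\beta$$
for some finite scalar measure $\alpha$ and finite vector measure $\beta$. Let $\dot\sigma\in L^1(\mu)$ be the density of the part of $\sigma$ that is absolutely continuous with respect to $\mu$. Choose $\sigma_i\in\mathcal M$ so that the $\dot\sigma_i$ are dense among all such densities.

Apply the theorem just quoted to $\Sigma=(\sigma_i,\alpha_i,\beta_i)_{i\le k}$. Because $\mu$ is singular, $|\dot\Sigma|\mu$ is dominated by the singular part of $|\Sigma|$. For $\mu$-almost every $z$ there is therefore a unit vector $\nu$ with $\nu\cdot\dot\sigma_i(z)\nu=0$ for all $i\le k$. (Where $\dot\Sigma(z)=0$, any unit vector will do.) By compactness of the sphere, one vector serves for all $i$. Measurable selection and density then give a Borel unit field $\nu$ such that

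$$\nu\cdot\dot\sigma\nu=0\quad\mu\text{-almost everywhere, for each }\sigma\in\mathcal M. \tag{4.1}$$

Suppose the conclusion fails for $A=\theta\nu\nu^T$. In $\mathcal C_0\times\mathcal C_0\times L^1(\mu)$ we can then strictly separate $(0,0,A)$ from the convex set of triples $(W,\nabla W,\nabla^2W)$ with $W\in\mathcal C_c^\infty$ and $|\nabla^2W|\le1$. This gives finite measures $\alpha,\beta$, a symmetric matrix field $G\in L^\infty(\mu)$, and a number $c<\int G:A\,d\mu$, such that
$$\ell(W):=\int W\,d\alpha+\int\nabla W\cdot d\beta+\int G:\nabla^2W\,d\mu\le c\,\sup|\nabla^2W|$$
for all $W\in\mathcal C_c^\infty$.

By the Hahn–Banach and Riesz theorems, $\ell(W)=\int\nabla^2W:d\tau$ for a measure $\tau$ of total variation at most $c$. Then $\tau-G\mu\in\mathcal M$. From (4.1) we get $\int G:A\,d\mu=\int\dot\tau:A\,d\mu\le c$, a contradiction. $\square$

Thus Hessians in the direction $\nu\nu^T$ can be prescribed with any sign. Other directions of rank one are available too, if the sign is allowed to oscillate.

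**Proposition 4.3.** *Let $R=ee^T-\rho\,\nu\nu^T$, where $e$ is a Borel vector field with $|e|\le2$ and $\rho$ is a Borel function with $0\le\rho\le1$. Let $F_1,\dots,F_r$ be disjoint Borel sets, let $U$ be open, and let $\gamma>0$. Then there are $V\in\mathcal C_c^\infty(U)$ and a Borel function $\theta$, equal to $\pm1$ on $\bigcup F_i$ and to $0$ elsewhere, such that $\int_{F_i}\theta\,d\mu\ge0$ for each $i$ and*
$$\|V\|\le\gamma,\qquad|\nabla^2V|\le6,\qquad\mu\{z\in U:|\nabla^2V-\theta R|>\gamma\}\le\gamma.$$

**Proof.** Let $F_0$ be the complement of $\bigcup_{i\ge1}F_i$. Cover $U$, up to measure $\gamma/3$, by finitely many disjoint compact sets $C_l\subset U$. Choose them so that each lies in one of $F_0,\dots,F_r$, and so that $|ee^T-e_le_l^T|\le\gamma/2$ on $C_l$ for a constant vector $e_l$ with $|e_l|\le2$. Take functions $\chi_l\in\mathcal C_c^\infty(U)$ with disjoint supports, such that $0\le\chi_l\le1$ and $\chi_l=1$ near $C_l$.

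Let $H$ be smooth and $1$-periodic, with $|H''|\le1$ everywhere and $|H''|=1$ outside a set of measure $\gamma/3$ in each period. Put
$$\Phi_l(z)=\lambda^{-2}H(\lambda e_l\cdot z+\tau).$$
Fix $\lambda$ so large that $\|\chi_l\Phi_l\|\le\gamma/2$ and $|\nabla^2(\chi_l\Phi_l)|\le\frac92$ for all $l$ and $\tau$. By Fubini's theorem we can choose $\tau$ so that $H''(\lambda e_l\cdot z+\tau)=\pm1$ for $z\in C_l$, apart from a set of total $\mu$-measure at most $\gamma/3$. On $\bigcup_{i\ge1}F_i$ let $\theta$ be this sign where it is defined, and $1$ elsewhere. On $F_0$ let $\theta=0$.

Take $W_j$ from Proposition 4.2 for the function $\theta\rho$, and put
$$V=\sum_{l:\,C_l\not\subset F_0}\chi_l(\Phi_l-W_j).$$
For large $j$ we have $\|\chi_lW_j\|\le\gamma/2$ and $|\nabla^2(\chi_lW_j)|\le\frac32$. Also $|\nabla^2W_j-\theta\rho\,\nu\nu^T|\le\gamma/2$ outside a set of measure $\gamma/3$. The three estimates follow.

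Finally, for each $i$ with $\int_{F_i}\theta\,d\mu<0$, reverse the sign of $\theta$ on $F_i$ and the signs of the terms of $V$ with $C_l\subset F_i$. $\square$

For $p\in\mathbb R^n$ and $q\in\mathbb R^m$ let
$$B(p,q)=\begin{pmatrix}0&pq^T\\qp^T&0\end{pmatrix}.$$

**Proposition 4.4.** *There are Borel fields $p,q$ of nonzero vectors such that $B=B(p,q)$ has the following property. For every $\varepsilon>0$ there is $W\in\mathcal C_c^\infty(\mathbb R^d)$ with*
$$\|W\|\le\varepsilon,\qquad\sup|P\nabla^2W|\le\varepsilon,\qquad\mu\{|\nabla^2W-B|>\varepsilon\}\le\varepsilon.$$

**Proof.** Write $\nu=(\nu_1,\nu_2)$. Fix an integer $M\ge\max\{1,9/\varepsilon\}$ and put $\kappa=M^{-2}$. We define $p,q,e,\rho$ in three cases.

- Where $\nu_1\ne0$ and $\nu_2\ne0$, take $p=\nu_1$, $q=-\nu_2$, $e=\sqrt{\kappa/2}\,(p,q)$ and $\rho=\kappa/2$.
- Where $\nu_2=0$, take $p=\nu_1$, a fixed unit vector $q$, $e=(p,\kappa q)$ and $\rho=1$.
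- Where $\nu_1=0$, take a fixed unit vector $p$, $q=\nu_2$, $e=(\kappa p,q)$ and $\rho=1$.

The fields $p,q$ do not depend on $\varepsilon$. In all cases the matrix $R=ee^T-\rho\,\nu\nu^T$ satisfies

$$|R-\kappa B|\le\kappa^2,\qquad|PR|\le\kappa^2. \tag{4.2}$$

We let the Hessian perform a walk with steps $\pm R/M$, stopped at two barriers. Put
$$N=M^3,\qquad L=M^4,\qquad T=M(N+L)^2,\qquad\gamma=1/(MT).$$
Start from $S_0=0$ and $W_0=0$. Suppose that $j<T$, and that we have $W_j\in\mathcal C_c^\infty$ and an integer-valued Borel function $S_j$ with $-L\le S_j\le N$. Apply Proposition 4.3 to the sets $\{S_j=i\}$ for $-L<i<N$, and to
$$U_j=\{z:|P\nabla^2W_j(z)|<3/M\}.$$
With the resulting $\theta$ and $V$, define $S_{j+1}=S_j+\theta$ and $W_{j+1}=W_j+V/M$.

Since $V$ is supported in $U_j$, induction gives $|P\nabla^2W_j|\le9/M$ everywhere. Induction also gives

$$|\nabla^2W_j-S_jR/M|\le j\gamma\quad\text{outside a set of measure at most }j\gamma. \tag{4.3}$$

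Indeed, at a point where the inequality in (4.3) holds, (4.2) implies
$$|P\nabla^2W_j|\le L\kappa^2/M+j\gamma\le2/M.$$
Such a point lies in $U_j$, so the last estimate of Proposition 4.3 carries (4.3) over to $j+1$.

The sets $A_j=\{-L<S_j<N\}$ decrease with $j$. At each step $\theta$ has nonnegative integral over every level set of $S_j$. Hence $\int S_T\,d\mu\ge0$ and
$$\int(S_{j+1}+L)^2d\mu\ge\int(S_j+L)^2d\mu+\mu(A_j).$$
The first fact gives $\mu\{S_T=-L\}\le N/L=1/M$. The second gives $\mu(A_T)\le(N+L)^2/T=1/M$.

Thus, outside a set of measure at most $3/M$, we have both $S_T=N$ and the inequality in (4.3) for $j=T$. There
$$|\nabla^2W_T-B|\le1/M+|R/\kappa-B|\le2/M.$$
Since also $\|W_T\|\le T\gamma=1/M$, the function $W=W_T$ has the required properties. $\square$

**Proof of Theorem 4.1.** Let $c_0=0,c_1,c_2,\dots$ be a sequence having every real number as a cluster point. Start with $K_0=\frac12|x|^2-\frac12|y|^2$ and $t_0=1$.

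At stage $j\ge1$ put $\varepsilon_j=2^{-j-1}t_{j-1}^3$. Proposition 4.4, after multiplication by a constant, provides $W_j\in\mathcal C_c^\infty$ with
$$\|W_j\|\le\varepsilon_j,\qquad|P\nabla^2W_j|\le\varepsilon_j,\qquad\mu\{|\nabla^2W_j-(c_j-c_{j-1})B|>\varepsilon_j\}\le\varepsilon_j.$$
Let $K_j=K_{j-1}+W_j$. Choose $t_j\in(0,t_{j-1}/2)$ so that $\nabla^2K_j$ varies by at most $1/j$ on every ball of radius $jt_j$.

The series $\sum W_j$, $\sum\nabla W_j$ and $\sum P\nabla^2W_j$ converge uniformly, and $\sum\varepsilon_j\le\frac12$. Hence $K=\lim K_j$ is of class $\mathcal C^1$ and satisfies (a). In particular it is a saddle function.

By the Borel–Cantelli lemma, for $\mu$-almost every $z$ the matrices $\nabla^2K_j(z)-c_jB(z)$ converge to some matrix $A(z)$. Since $\|K-K_j\|\le t_j^3$, Taylor's formula for $K_j$ gives
$$k_{t_j}(\zeta)=\zeta\cdot A(z)\zeta+2c_j\,(p(z)\cdot\xi)(q(z)\cdot\eta)+o(1),$$
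uniformly on bounded sets. This proves (b), and with it the assertion for $n=m=1$.

Along each sequence in (b), the gradients $\nabla k_t$ converge locally uniformly to the gradient of the limiting quadratic form [2, Theorem 35.7]. Different values of $c$ give different limits. The graphs of $\nabla k_t$ therefore do not converge, and $K$ is not twice epi/hypo-differentiable at $z$. $\square$

**Corollary 4.5.** *For a finite Borel measure $\mu$ on $\mathbb R^n\times\mathbb R^m$, the following conditions are equivalent:*

(a) *$\mu$ is absolutely continuous with respect to Lebesgue measure;*

(b) *every saddle function is twice epi/hypo-differentiable at $\mu$-almost every point;*

(c) *every $\mathcal C^1$ saddle function with continuous partial Hessians is twice epi/hypo-differentiable at $\mu$-almost every point.*

**Proof.** Mignot's theorem [3] and [1, Theorem 5.5] show that (a) implies (b), and (b) includes (c). If (a) fails, apply Theorem 4.1 to the singular part of $\mu$. $\square$
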